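# Learning the Covariance in Population MPPI and PPO-MPPI: A Sharp Smoothness Threshold for Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed sampling covariance, sampling-based model predictive control (MPC) minimizes a smoothed cost. Learning the covariance removes this limitation, but the proposal may then collapse before it reaches a solution. We study this problem at the population (infinite-sample) level. Our main result concerns model predictive path integral (MPPI) updates of both mean and covariance, on convex costs with bounded sublevel sets. At a constant or polynomially decreasing temperature, the method reaches the optimal cost for every such cost whose gradient has modulus of continuity $\omega$ if and only if $\int_0^1 dr/\omega(r)=\infty$. Thus a Lipschitz gradient suffices, and no Hölder exponent below one does. Failure occurs from an open set of initial proposals, for strongly convex costs in the plane that are arbitrarily $C^1$-close to a quadratic. We also show that in one dimension, exact PPO-MPPI with a learned, initially small variance stalls on every smooth slope. Finally, we add a decreasing entropy bonus to PPO-MPPI. If the temperature is large relative to the initial optimality gap, this method solves every finite convex problem with bounded sublevel sets to accuracy $\delta$. The number of updates is polynomial in the dimension, an initial log-volume ratio, and $\log(1/\delta)$.

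## 1 Introduction

Sampling-based MPC plans by drawing control sequences from a proposal distribution and using their simulated costs to improve it. Wang, Sharifi and Fazlyab (2026a) formulate this process as the minimization of a free energy over a general proposal family. Their algorithm PPO-MPPI maximizes a clipped surrogate, as in proximal policy optimization (PPO). They prove monotonic improvement in general, and convergence to stationarity for Gaussians with fixed covariance.

The free energy is an upper bound on the optimal trajectory cost. A fixed covariance generally leaves a gap between the two, whereas the bound is tight over all Gaussians. To solve the original control problem within this family, the proposal must therefore contract. Contraction also shortens the steps of the mean, and monotonic improvement does not say whether the mean arrives in time. *When does a planner that learns its own covariance reach the optimal cost?*

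We answer this question for convex costs and exact expectations, where neither local minima nor sampling noise can explain a failure. The contributions are as follows.

- **A sharp threshold for MPPI.** For convex costs with bounded sublevel sets, Osgood's condition on the gradient guarantees convergence in every dimension, from every Gaussian, and under every nonincreasing temperature schedule. For every modulus that violates the condition, and every constant or polynomial schedule, we construct a strongly convex planar counterexample (Theorem 2).

- **Collapse caused by clipping.** In one dimension, start exact PPO-MPPI at a noncritical point of a $C^1$ cost that is bounded below, with a sufficiently small variance. If the variance is learned, the mean moves only a bounded number of initial standard deviations. This holds for every clipping parameter in $(0,1)$ (Theorem 4).

- **Convergence through an entropy bonus.** At a sufficiently large temperature, a geometrically decreasing entropy bonus makes PPO-MPPI converge on every finite convex cost with bounded sublevel sets. No smoothness is needed, and the number of updates is polylogarithmic in the inverse accuracy (Theorem 6).

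### 1.1 Related Work

Fazlyab et al. (2026) analyze MPPI as preconditioned gradient descent, and Wang et al. (2026b) analyze it as expectation-maximization. Their explicit Gaussian guarantees keep the covariance fixed. Fiedler and Borghi (2026) and Lei et al. (2026) give finite-sample analyses of the MPPI weighted mean. Andrieu et al. (2024) study Gaussian reprojection with a prescribed variance schedule.

Updating the covariance with exponential cost weights is established practice (Stulp and Sigaud, 2012). The closest theory is that of Carrillo et al. (2022), whose consensus-based method contains our MPPI iteration as a special case. They prove covariance collapse for strongly convex costs and, under two-sided Hessian bounds, convergence to the minimizer in one dimension. Related full-covariance methods have been analyzed for quadratic costs (Akimoto, 2012) or under curvature bounds (Ye and Zhang, 2019; Lyu and Tsang, 2021). To our knowledge, neither the threshold in Theorem 2 nor a convex counterexample for this iteration was known. Counterexamples in a similar spirit exist for other algorithms (McKinnon, 1998; Muramatsu, 1998; Bolte and Pauwels, 2022).

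Hämäläinen et al. (2020) observed experimentally that PPO shrinks its variance prematurely. Grahl et al. (2005) proved bounded travel on slopes for truncation selection. Theorem 4 proves such a statement for the clipped surrogate. Entropy control is a standard remedy (Abdolmaleki et al., 2015; Signal-MPC, 2027), and Theorem 6 gives it a guarantee without smoothness.

## 2 Background and Problem Formulation

Let $J(u)$ be the cost of a control sequence $u\in\mathbb R^d$, and let $J^\star=\inf J$. Proposals are Gaussians $\pi_\theta=\mathcal N(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)$ and $\Sigma\succ0$. At temperature $\tau>0$, the partition function, free energy and Gibbs distribution are

$$
Z(\theta)=\mathbb E_{\pi_\theta}e^{-J/\tau},\qquad V(\theta)=-\tau\log Z(\theta),\qquad \rho_\theta=\frac{\pi_\theta e^{-J/\tau}}{Z(\theta)}.
$$

They satisfy

$$
J^\star\le V(\theta)=\mathbb E_{\rho_\theta}J+\tau D_{\rm KL}(\rho_\theta\|\pi_\theta)\le\mathbb E_{\pi_\theta}J. \tag{1}
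$$

**Assumption 1.** The cost $J:\mathbb R^d\to\mathbb R$ is convex and has bounded sublevel sets.

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(r)/r$ is nonincreasing. We say that $\nabla J$ *has modulus* $\omega$ if

$$
\|\nabla J(u)-\nabla J(u')\|\le\omega(\|u-u'\|)\qquad\text{whenever }0<\|u-u'\|\le1.
$$

### 2.1 MPPI and PPO-MPPI with Learned Covariance

Write $\pi_k=\mathcal N(\mu_k,\Sigma_k)$. Let $\rho_k$ and $V_k$ be its Gibbs distribution and free energy at temperature $\tau_k$. *Adaptive MPPI* is the iteration

$$
\mu_{k+1}=\mathbb E_{\rho_k}[u],\qquad \Sigma_{k+1}=\operatorname{Cov}_{\rho_k}(u). \tag{2}
$$

This is the natural-gradient step of size $1/\tau_k$ on the free energy, taken in the moment parameters of the Gaussian.

PPO-MPPI uses a fixed temperature, the ratio $r_\theta=\pi_\theta/\pi_k$, and the advantage $A_k=e^{-J/\tau}/Z(\theta_k)-1$. For $\epsilon\in(0,1)$, it maximizes

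$$
L_k^{\rm clip}(\theta)=\mathbb E_{\pi_k}\ell_\epsilon(r_\theta,A_k),\qquad
\ell_\epsilon(r,A)=\begin{cases}A\min\{r,1+\epsilon\},&A\ge0,\\ A\max\{r,1-\epsilon\},&A<0.\end{cases}
$$

We use two elementary inequalities from Wang et al. (2026a, Theorem 2 and the proof of Lemma 3):

$$
1+L_k^{\rm clip}(\theta)\le\frac{Z(\theta)}{Z(\theta_k)},\qquad 0\le rA-\ell_\epsilon(r,A)\le\frac{|A|(r-1)^2}{\epsilon}. \tag{3}
$$

## 3 Convergence with a Learned Covariance

### 3.1 A Sharp Threshold for Adaptive MPPI

We first bound how quickly the proposal can contract. Let $\sigma_k=\min\{1,\lambda_{\min}(\Sigma_k)^{1/2}\}$ and $g_k=\mathbb E_{\rho_k}\nabla J$.

**Lemma 1 (Descent and contraction).** *Suppose Assumption 1 holds, $\nabla J$ has modulus $\omega$, and the temperatures are nonincreasing. Then the iteration (2) satisfies $\Sigma_{k+1}\preceq\Sigma_k$ and*

$$
V_k-V_{k+1}\ge\tau_kD_{\rm KL}(\pi_{k+1}\|\pi_k)\ge\frac{\sigma_k^2}{2\tau_k}\|g_k\|^2,
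\qquad
\int_{\sigma_{k+1}}^{\sigma_k}\frac{dr}{\omega(r)}\le\frac{\sigma_k^2}{\tau_k}. \tag{4}
$$

The quantity $\sigma_k^2/\tau_k$ acts as a step size. By the last inequality, these step sizes can be summable only if $1/\omega$ is integrable at zero. Nonintegrability of $1/\omega$ is Osgood's condition from the uniqueness theory of differential equations. Our main result shows that it is exactly the right condition here.

**Theorem 2 (Osgood threshold).** *Let $\omega$ be a modulus.*

*(a) Suppose $\int_0^1dr/\omega(r)=\infty$. Let $J$ satisfy Assumption 1, and let $\nabla J$ have modulus $\omega$. For every initial Gaussian and every nonincreasing sequence of positive temperatures, adaptive MPPI satisfies*

$$
V_k\downarrow J^\star\qquad\text{and}\qquad J(\mu_k)\to J^\star.
$$

*(b) Suppose $\int_0^1dr/\omega(r)<\infty$, and let $p\ge0$. There is $c>0$ such that, for every $\delta>0$, some $W\in C^1(\mathbb R^2)$ has the following properties.*

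- *$W$ vanishes on the unit disc, and $|W|+\|\nabla W\|\le\delta$.*
- *The cost $J(u)=c\left(\tfrac12\|u\|^2+W(u)\right)$ is strongly convex with minimizer $0$, and $\nabla J$ has modulus $\omega$.*
- *For every $\tau>0$, adaptive MPPI with $\tau_k=\tau(k+1)^{-p}$ has a nonempty open set of initial Gaussians from which $\|\mu_k\|\to1$ and $J(\mu_k)-J^\star\to c/2$.*

Part (a) covers Lipschitz gradients and the modulus $r\log(e/r)$. Part (b) covers $r^\alpha$ for every $0<\alpha<1$, and even moduli equal to $r\log^{1+\alpha}(1/r)$ near zero. Adding independent quadratic coordinates gives failing instances in every dimension $d\ge2$.

In the counterexample, $W$ is supported near a thin spiral and has zero gradient on the spiral itself. Along this curve it changes only the curvature that the planner measures. The proposal becomes thin across the curve, and its orientation lags behind as the curve turns. This lag steers the preconditioned gradient along the spiral, which never enters the unit disc.

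**Remark 3 (Choice of initial proposal).** The proof of (b) allows $\Sigma_0$ to be arbitrarily small, and (2) commutes with invertible affine changes of variables. Composing $J$ with an invertible affine contraction preserves strong convexity and the modulus. Hence every prescribed initial Gaussian, including $\mathcal N(0,I)$, fails on some strongly convex planar cost with gradient modulus $\omega$.

### 3.2 Collapse under Clipping

Adaptive MPPI converges on every positive definite quadratic. The clipped update does not.

**Theorem 4 (PPO-MPPI stalls on slopes).** *For every $\epsilon\in(0,1)$ there are $q_\epsilon<1$ and $C_\epsilon<\infty$ with the following property. Let $d=1$, let $J$ be $C^1$ and bounded below, and suppose $J'(\mu_0)\ne0$. Let $\theta_{k+1}$ be any maximizer of $L_k^{\rm clip}$ over all Gaussians. If $\Sigma_0$ is sufficiently small, these maximizers exist, and for all $k$,*

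$$
\Sigma_k^{1/2}\le q_\epsilon^k\,\Sigma_0^{1/2},\qquad |\mu_k-\mu_0|\le C_\epsilon\Sigma_0^{1/2}.
$$

On a slope, the far favorable tail is clipped, so the surrogate loses nothing by removing probability from it. Narrowing the proposal moves that probability to points where it is still rewarded.

### 3.3 Entropy-Regularized PPO-MPPI

Let $\mathcal H(\theta)=\frac12\log\det\Sigma$. Given a weight $\lambda_k\in(0,1/2]$, define

$$
G_k(\theta)=\log\big(1+L_k^{\rm clip}(\theta)\big)+\lambda_k\big(\mathcal H(\theta)-\mathcal H(\theta_k)\big),
$$

with $G_k=-\infty$ when $1+L_k^{\rm clip}\le0$. The update is any Gaussian satisfying

$$
G_k(\theta_{k+1})\ge\tfrac12\sup_\theta G_k(\theta). \tag{5}
$$

Under Assumption 1 the supremum is finite and nonnegative (Appendix A.6), so such an update exists. The next lemma shows that it makes progress until the optimality gap is of order $\tau d\lambda_k$.

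**Lemma 5 (Sufficient improvement).** *There is a universal $N_0$ such that the following holds under Assumption 1. If $N\ge\max\{N_0,d,\log(1/\lambda_k)\}$ and*

$$
160\,d\lambda_k<\frac{V(\theta_k)-J^\star}{\tau}\le N\lambda_k\le\frac1{20},
$$

*then $\sup G_k\ge2\epsilon\lambda_kN^{-24}$.*

The initial proposal enters the final bound through the affine-invariant quantity

$$
E_0=\max\left\{0,\ \log\frac{\int e^{-(J(u)-J^\star)/\tau}\,du}{\sqrt{\det(2\pi\Sigma_0)}}\right\}.
$$

**Theorem 6 (Convergence without smoothness).** *Suppose Assumption 1 holds and $V(\theta_0)-J^\star\le\tau/100$. Let $0<\delta\le\tau/2$ and $N\ge C\,(E_0+d\log(\tau/\delta))$, where $C$ is a universal constant. Run (5) with*

$$
\lambda_k=\frac{(1+\eta)^{-k}}{20N},\qquad \eta=\epsilon N^{-25}.
$$

*After $K=\lceil2\eta^{-1}\log(\tau/\delta)\rceil$ updates, $V(\theta_K)-J^\star\le\delta$ and $J(\mu_K)-J^\star\le\delta$.*

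By (1), the initial condition holds whenever $\tau\ge100(\mathbb E_{\pi_0}J-J^\star)$. The bound involves no smoothness or strong convexity constant. The exponent 25 has not been optimized and is not a tuning recommendation.

## 4 Conclusion

For population MPPI with a learned covariance, Osgood's condition is the exact regularity of the gradient that guarantees convergence on convex costs with bounded sublevel sets. Clipping causes a separate failure, already on smooth one-dimensional slopes. At a sufficiently large temperature, a decreasing entropy bonus gives PPO-MPPI a convergence guarantee on convex costs without any smoothness. Finite-sample and closed-loop versions of these results are not addressed here.

## References

- A. Abdolmaleki et al. Model-based relative entropy stochastic search. *NeurIPS*, 2015.
- Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. *GECCO*, 2012.
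- C. Andrieu, N. Chopin, E. Fincato, M. Gerber. Gradient-free optimization via integration. Preprint, 2024.
- J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Carrillo, F. Hoffmann, A. Stuart, U. Vaes. Consensus-based sampling. *Stud. Appl. Math.*, 2022.
- M. Fazlyab, S. Sharifi, J. Wang. Model predictive path integral control as preconditioned gradient descent. arXiv:2603.24489, 2026.
- C. Fiedler, G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
- J. Grahl, S. Minner, F. Rothlauf. Behaviour of UMDAc with truncation selection on monotonous functions. *IEEE CEC*, 2005.
- P. Hämäläinen, A. Babadi, X. Ma, J. Lehtinen. PPO-CMA: Proximal policy optimization with covariance matrix adaptation. *IEEE MLSP*, 2020.
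- C. Lei, D. Nesic, Y. Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Y. Lyu, I. Tsang. Black-box optimizer with stochastic implicit natural gradient. *ECML PKDD*, 2021.
- K. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM J. Optim.*, 1998.
- M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Math. Program.*, 1998.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Signal-MPC: Entropy-constrained sampling MPC via natural gradients. arXiv:2612.47591, 2027.
- F. Stulp, O. Sigaud. Path integral policy improvement with covariance matrix adaptation. *ICML*, 2012.
- J. Wang, S. Sharifi, M. Fazlyab. Sample-efficient model predictive control via proximal policy optimization. arXiv:2611.23544, 2026a.
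- J. Wang, S. Sharifi, M. Fazlyab. Generalized model predictive path integral control as expectation–maximization. arXiv:2606.00317, 2026b.
- H. Ye, T. Zhang. Mirror natural evolution strategies. Preprint, 2019.

## A Appendix

We use three standard facts.

- **(F1)** Let $\rho$ be proportional to a Gaussian density $\pi$ times a log-concave function. Every centered absolute moment of order at least one of a linear functional is no larger under $\rho$ than under $\pi$ (Brascamp and Lieb, 1976, Theorem 5.1).
- **(F2)** A log-concave density on $\mathbb R^d$ with identity covariance is bounded by a constant depending only on $d$ (Lovász and Vempala, 2007).
- **(F3)** For a standard Gaussian $z$ and a bounded, locally Lipschitz $f$, we have $\mathbb E|f(z)-\mathbb Ef(z)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(z)\|$ (Pisier, 1986).

### A.1 Proof of Lemma 1

Put $\beta_k=1/\tau_k$, $P_k=\Sigma_k^{-1}$, and

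$$
y(u)=-\nabla\log\rho_k(u)=P_k(u-\mu_k)+\beta_k\nabla J(u).
$$

The modulus makes $\nabla J$ grow at most linearly. Integration by parts therefore gives $\mathbb E_{\rho_k}y=0$ and $\mathbb E_{\rho_k}[y(u-\mu_{k+1})^\top]=I$. Equivalently,

$$
P_k(\mu_{k+1}-\mu_k)=-\beta_kg_k,\qquad P_k\Sigma_{k+1}+\beta_k\operatorname{Cov}_{\rho_k}(\nabla J,u)=I. \tag{6}
$$

Fact (F1) gives $\Sigma_{k+1}\preceq\Sigma_k$.

At temperature $\tau_k$, replacing $\pi_k$ by $\pi_{k+1}$ lowers the free energy by

$$
\tau_k\log\mathbb E_{\rho_k}\frac{\pi_{k+1}}{\pi_k}\ge\tau_k\mathbb E_{\rho_k}\log\frac{\pi_{k+1}}{\pi_k}=\tau_kD_{\rm KL}(\pi_{k+1}\|\pi_k).
$$

The equality holds because the log-ratio is quadratic and $\rho_k$ has the same first two moments as $\pi_{k+1}$. Lowering the temperature cannot raise the free energy, by the power mean inequality. The divergence is at least $\frac12(\mu_{k+1}-\mu_k)^\top P_k(\mu_{k+1}-\mu_k)=\frac12\beta_k^2g_k^\top\Sigma_kg_k$. This proves the descent bounds in (4).

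For the contraction bound, we may assume that $r=\sigma_{k+1}<1$. Let $e$ be a unit eigenvector of $\Sigma_{k+1}$ with eigenvalue $r^2$, and set $\mathcal I=\mathbb E_{\rho_k}(e\cdot y)^2$. Since $\mathbb E_{\rho_k}[(e\cdot y)\,e\cdot(u-\mu_{k+1})]=1$, Cauchy–Schwarz gives $\mathcal I\ge r^{-2}$.

The function $\phi(u)=(J(u+re)-J(u))/r$ satisfies $|\partial_eJ-\phi|\le\omega(r)$ and $\partial_e\phi\le\omega(r)/r$. Write

$$
e\cdot y=\big[e^\top P_k(u-\mu_k)+\beta_k\phi\big]+\beta_k(\partial_eJ-\phi).
$$

Multiply by $e\cdot y$ and take expectations. Integration by parts on the first term and Cauchy–Schwarz on the second give

$$
\mathcal I\le\sigma_k^{-2}+\beta_k\omega(r)/r+\beta_k\omega(r)\sqrt{\mathcal I}.
$$

Dividing by $\mathcal I\ge r^{-2}$ yields $1-r^2/\sigma_k^2\le2\beta_kr\omega(r)$. Hence

$$
\int_r^{\sigma_k}\frac{dr'}{\omega(r')}\le\frac{\sigma_k-r}{\omega(r)}\le\frac{\sigma_k^2-r^2}{2r\omega(r)}\le\beta_k\sigma_k^2.\qquad\blacksquare
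$$

### A.2 Proof of Theorem 2(a)

We have $\sum_k\beta_k\sigma_k^2=\infty$. This follows from (4) if $\sigma_k\to0$, and from $\beta_k\ge\beta_0$ otherwise. Put $D_k=D_{\rm KL}(\pi_{k+1}\|\pi_k)$. Since $V_k\ge J^\star$, (4) gives $\liminf\|g_k\|=0$ and $\tau_kD_k\to0$.

By Jensen's inequality and (1), $J(\mu_{k+1})\le V_k\le V_0$, so the means are bounded. Let $u^\star$ minimize $J$. Combining $J(u)-J^\star\le\nabla J(u)\cdot(u-u^\star)$ with (1) and (6) gives

$$
V_k-J^\star\le g_k\cdot(\mu_{k+1}-u^\star)+\tau_k\big(d-\operatorname{tr}P_k\Sigma_{k+1}\big)+\tau_kD_{\rm KL}(\rho_k\|\pi_k). \tag{7}
$$

We show that the last two terms tend to zero.

Suppose first that $\tau_k\to0$. The middle term lies in $[0,\tau_kd]$. Moment matching gives $D_{\rm KL}(\rho_k\|\pi_k)=D_{\rm KL}(\rho_k\|\pi_{k+1})+D_k$. By (F2), the first summand is bounded in terms of $d$, and we already know that $\tau_kD_k\to0$.

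Suppose instead that $\tau_k\to\tau_\infty>0$. Then $D_k\to0$. Thus, under $\rho_k$, the vector $z=\Sigma_k^{-1/2}(u-\mu_k)$ has mean tending to $0$ and covariance tending to $I$. This handles the middle term.

For the last term, let $\Sigma_\infty=\lim\Sigma_k$, and take any subsequence along which $\mu_k\to\bar\mu$. The density of $z$ relative to $\mathcal N(0,I)$ converges boundedly to a multiple of $e^{-j}$, where

$$
j(z)=J(\bar\mu+\Sigma_\infty^{1/2}z)/\tau_\infty.
$$

The limit law has mean $0$ and covariance $I$. The identities (6), applied to this law, give $\mathbb E\nabla j=0$ and $\mathbb E[\nabla j\cdot z]=0$. By convexity, for every $z'$,

$$
\mathbb Ej(z)-j(z')\le\mathbb E[\nabla j(z)\cdot(z-z')]=0.
$$

So $j$ is constant, and $D_{\rm KL}(\rho_k\|\pi_k)\to0$ along the subsequence. Since the means are bounded, this holds along the whole sequence.

Now (7) gives $\liminf V_k=J^\star$. The sequence $V_k$ is nonincreasing and dominates $J(\mu_{k+1})$, which proves (a). $\blacksquare$

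### A.3 Proof of Theorem 2(b)

We work with $J=\frac12\|u\|^2+W$, since the factor $c$ can be absorbed into $\tau$. For a large $T_0$, define

$$
T_{k+1}=T_k+\beta_k,\qquad h_k=\beta_k/T_k,\qquad Q_k=P_k/T_k.
$$

We will show that $(\mu_k,Q_k)$ follows the system

$$
Q\dot\mu=-\nabla J(\mu),\qquad \dot Q=\nabla^2J(\mu)-Q \tag{8}
$$

with time steps $h_k$. Steps 1 and 2 construct a cost with an exact failing solution of (8). Step 3 shows that this solution attracts nearby ones. Step 4 transfers the conclusion to (2).

Parameters are chosen in the following order: a rate $a>0$ depending on $p$, then a small $\vartheta>0$, a small $\eta\in(0,\vartheta)$, a small $m_0>0$, and finally a large $T_0$. In Steps 1–3, constants in $O(\cdot)$ are absolute.

**Step 1: an exact trajectory.** Put $\Lambda(r)=\omega(r)/r$ and $f_0(s)=1/\Lambda(e^{-\vartheta s})$ for $s\ge0$. The function $f_0$ is nonincreasing, and its integral is $\vartheta^{-1}\int_0^1dr/\omega(r)<\infty$. Let

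$$
D(s)=c_1\int_0^\infty f_0(s')\operatorname{sech}\big(c_2(s-s')\big)\,ds'.
$$

Each derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$. Choosing $c_2$ and then $c_1$ small, we obtain

$$
D\le\eta,\qquad\int_0^\infty D\le\eta,\qquad|D^{(j)}|\le\eta D\quad(1\le j\le10). \tag{9}
$$

Monotonicity of $f_0$ also gives $D\ge c_3f_0$ for some $c_3>0$.

Define positive functions $R$ and $v$ by

$$
R(s)^2=1+2\int_s^\infty D,\qquad v^2=\frac{D-D'}3.
$$

Since $|R'|=D/R<v$, there is a counterclockwise plane curve $\gamma$ with $\|\gamma\|=R$ and $\|\gamma'\|=v$. Let $t=\gamma'/v$, and let $\nu$ be the unit normal with $\gamma\cdot\nu>0$. Define the curvature $\kappa$ by $t'=-\kappa v\nu$, so that $\nu'=\kappa vt$. Subscripts $\nu,t$ denote components in this frame. Then

$$
\gamma_t=-D/v,\qquad\gamma_\nu=\sqrt{R^2-\gamma_t^2},\qquad\kappa\gamma_\nu=1-(\gamma_t)'/v. \tag{10}
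$$

In this frame, the matrix equation $Q'=H-Q$ reads

$$
\begin{aligned}
(Q_{\nu\nu})'&=H_{\nu\nu}-Q_{\nu\nu}+2\kappa vQ_{\nu t},\\
(Q_{\nu t})'&=H_{\nu t}-Q_{\nu t}+\kappa v(Q_{tt}-Q_{\nu\nu}),\\
(Q_{tt})'&=H_{tt}-Q_{tt}-2\kappa vQ_{\nu t}.
\end{aligned} \tag{11}
$$

Define a symmetric matrix $\bar Q(s)$ and a scalar $K(s)$ by

$$
\bar Q_{tt}=\frac D{v^2},\qquad\bar Q_{\nu t}=-\frac{\gamma_\nu}v,\qquad\bar Q_{\nu\nu}=\bar Q_{tt}-\frac{\bar Q_{\nu t}+(\bar Q_{\nu t})'}{\kappa v},
$$

$$
K=(\bar Q_{\nu\nu})'+\bar Q_{\nu\nu}-1-2\kappa v\bar Q_{\nu t}.
$$

We claim that

$$
\bar Q\gamma'=-\gamma,\qquad\bar Q'=I+K\nu\nu^\top-\bar Q. \tag{12}
$$

The first identity and the first two equations of (11) hold by definition. By (10) and $\gamma_t=-v\bar Q_{tt}$, the third equation is

$$
(\bar Q_{tt})'=3-\bar Q_{tt}+2(v\bar Q_{tt})'/v.
$$

This rearranges to $3v^2=D-D'$, which proves (12).

Write $X\approx x_0$ if $X-x_0$ and its first four derivatives are $O(\eta)$. From (9) and the formulas above,

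$$
\begin{gathered}
v^2\approx0,\qquad v'/v\approx0,\qquad\gamma_\nu\approx1,\qquad\gamma_t/v\approx-3,\qquad\kappa\approx1,\\
\bar q:=(v^2\bar Q_{\nu\nu},\,v\bar Q_{\nu t},\,\bar Q_{tt})\approx(1,-1,3),\qquad v^2K\approx1.
\end{gathered} \tag{13}
$$

In particular $\bar Q\succ0$, and $K\ge1$ is comparable to $1/D$.

**Step 2: the cost.** Let $m(s)=m_0e^{-\vartheta s}$. Since $\eta<\vartheta$, the ratio $m/D$ is uniformly small when $m_0$ is small. Consider the tube

$$
u=\gamma(s)+n\nu(s),\qquad s>0,\quad|n|<m(s).
$$

These coordinates are injective. Indeed, $R(s)-R(s+1)\ge D(s)/4>2m(s)$, so points whose parameters $s$ differ by at least one have different norms. Over a parameter interval of length one, the arc has length $O(\sqrt\eta)$ and curvature at most two, so its short normal segments are disjoint. The same estimate shows that the tube avoids the closed unit disc.

Fix three smooth functions:

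- an even $\psi$ with $\psi(y)=y^2/2$ on $[-1,1]$, $0\le\psi''\le1$, and $\psi''=0$ outside $[-2,2]$;
- a cutoff $\zeta:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$;
- a step $\zeta_0:\mathbb R\to[0,1]$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$.

For a small absolute constant $c_0$, put $w=c_0m/K$. Define

$$
W=\zeta_0(s)\,\zeta(n/m)\,Kw^2\psi(n/w)
$$

on the tube, and $W=0$ elsewhere. On the *core* $\{s\ge1,\ |n|\le w(s)\}$, we have $W=\frac12K(s)n^2$. By (12), $(\gamma,\bar Q)$ therefore solves (8) for $s>1$.

With $\chi=1+\kappa n$, derivatives in tube coordinates are

$$
\begin{gathered}
\nabla W=W_n\nu+\frac{W_s}{v\chi}t,\qquad(\nabla^2W)_{\nu\nu}=W_{nn},\\
(\nabla^2W)_{\nu t}=\partial_n\Big(\frac{W_s}{v\chi}\Big),\qquad(\nabla^2W)_{tt}=\frac{\kappa W_n}\chi+\frac1{v\chi}\partial_s\Big(\frac{W_s}{v\chi}\Big).
\end{gathered} \tag{14}
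$$

The factor $F=Kw^2\psi(n/w)$ satisfies $0\le F\le2c_0m^2$, $|F_n|\le2c_0m$ and $0\le F_{nn}\le K$. Thus $-\frac14\le W_{nn}\le K+\frac14$ for small $c_0$.

The first two derivatives of $\log K$, $\log m$ and $\log w$ are bounded. Hence $W_n,W_{ns}=O(m)$ and $W,W_s,W_{ss}=O(m^2)$. By (14), for small $m_0$,

$$
\|\nabla W\|=O(m),\qquad\nabla^2W=W_{nn}\nu\nu^\top+O(m/v^2),\qquad-\tfrac12I\preceq\nabla^2W\preceq2KI.
$$

The same bounds hold for the smooth, compactly supported functions $W^S=\zeta_0(S-s)W$. As $S\to\infty$, these converge to $W$ and their gradients converge uniformly. Therefore $W$ is $C^1$, $J$ is $\frac12$-strongly convex, and $|W|+\|\nabla W\|=O(m_0)$.

It remains to check the modulus. Since $D\ge c_3f_0$ and $m_0\le1$, we have $K(s)\le C_1\Lambda(m(s))$ with $C_1$ independent of $m_0$. Let $r=\|u-u'\|\le1$.

If $r\ge m(1)$, then $\|\nabla W\|=O(r)$ everywhere. Otherwise choose $S$ with $m(S)=r$. Then $\|\nabla^2W^S\|\le2C_1\Lambda(r)$ and $\|\nabla(W-W^S)\|=O(r)$. Since $r\le\omega(r)/\omega(1)$, both cases give

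$$
\|\nabla J(u)-\nabla J(u')\|\le C_2\,\omega(r),
$$

with $C_2$ independent of $m_0$. We take $c=1/C_2$ in the statement.

**Step 3: stability.** Describe a state in the core by $(s,x,q)$, where

$$
\mu=\gamma(s)+v^2x\,\nu(s),\qquad q=(v^2Q_{\nu\nu},\,vQ_{\nu t},\,Q_{tt}).
$$

Write $\dot\mu=v^2U\nu+vYt$ and $H=\nabla^2J(\mu)$. The rotation terms in (11) now carry a factor $\dot s$, and (8) becomes

$$
\begin{aligned}
&q_1U+q_2Y=-(\nabla J)_\nu,\qquad q_2U+q_3Y=-(\nabla J)_t/v,\\
&\dot s=Y/\chi,\qquad\dot x=U-2x(v'/v)\dot s,\\
&\dot q_1=v^2H_{\nu\nu}-q_1+\big(2\kappa v^2q_2+2q_1v'/v\big)\dot s,\\
&\dot q_2=vH_{\nu t}-q_2+\big(\kappa v^2q_3-\kappa q_1+q_2v'/v\big)\dot s,\\
&\dot q_3=H_{tt}-q_3-2\kappa q_2\dot s.
\end{aligned}
$$

Insert $W=\frac12Kn^2$ into (14) and use (13). Up to errors that are $O(\eta)$ together with their $x$-derivatives,

$$
\big((\nabla J)_\nu,\,(\nabla J)_t/v\big)=(1+x,\,-3),\qquad(v^2H_{\nu\nu},\,vH_{\nu t},\,H_{tt})=(1,\,0,\,1+x).
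$$

Thus, near $(x,q)=(0,1,-1,3)$ and uniformly in $s$, the vector field for $(x,q)$ is $O(\eta)$-close in $C^1$ to

$$
\begin{gathered}
\dot x=U,\qquad\dot q_1=1-q_1,\qquad\dot q_2=-q_2-q_1Y,\qquad\dot q_3=1+x-q_3-2q_2Y,\\
q_1U+q_2Y=-(1+x),\qquad q_2U+q_3Y=3.
\end{gathered}
$$

This system has the equilibrium $(0,1,-1,3)$, with $U=0$ and $Y=1$. Let $M$ be its Jacobian there. The $q_1$ equation contributes the eigenvalue $-1$. With $\delta q_1=0$, linearizing the two constraints gives

$$
\delta Y=-\tfrac12(\delta q_2+\delta q_3+\delta x),\qquad\delta U=-\tfrac12(3\delta q_2+\delta q_3+3\delta x).
$$

The remaining block of $M$, in the order $(q_2,q_3,x)$, is

$$
\begin{pmatrix}-1/2&1/2&1/2\\-3&-2&0\\-3/2&-1/2&-3/2\end{pmatrix}.
$$

Its characteristic polynomial is $z^3+4z^2+7z+\frac92$. The coefficients are positive and $4\cdot7>\frac92$, so all roots have negative real part.

Put $b=\min\{\frac12,\frac1{p+1}\}$. By Lyapunov's theorem, there are $a\in(0,b/4]$ and a Euclidean norm $|\cdot|$ such that $|(I+hM)\xi|\le(1-4ah)|\xi|$ for all small $h>0$.

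Let $\xi=(x,q-\bar q(s))$. Since $(\gamma,\bar Q)$ is an exact solution, $\dot\xi=0$ and $\dot s=1$ whenever $\xi=0$. The $C^1$ estimate above and $\bar q'=O(\eta)$ now give

$$
\dot\xi=M\xi+O\big((\eta+|\xi|)|\xi|\big),\qquad\dot s=1+O(|\xi|). \tag{15}
$$

**Step 4: the MPPI iterates.** From now on, multiplicative constants may depend on $J,p,\tau$, but not on $k$ or $T_0$. The exponent $C_*$ is absolute and may increase from line to line. For $T_0\ge1$, $T_k$ is at least a constant multiple of $(k+1)^{p+1}$. Hence $h_k=O(T_k^{-b})$.

Start in the open set $\{2<s_0<3,\ |\xi_0|<T_0^{-a}\}$. We prove by induction that

$$
|\xi_k|\le T_k^{-a},\qquad2\le s_k\le3+4\log(T_k/T_0). \tag{16}
$$

Assume (16), and abbreviate $T=T_k$, $h=h_k$ and $w=w(s_k)$. By (9) and (13), $w(s)$ is at least a constant multiple of $e^{-2\vartheta s}$. Thus $w^{-1}=O(T^{8\vartheta})$. Also $v^{-2}=O(w^{-1})$, $\|Q_k\|=O(w^{-1})$ and $\|Q_k^{-1}\|=O(1)$. By (F1),

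$$
\mathbb E_{\rho_k}\|u-\mu_{k+1}\|^j=O(T^{-j/2}),\qquad j=2,3. \tag{17}
$$

Since $g_k=\mu_{k+1}+\mathbb E_{\rho_k}\nabla W$, the first identity in (6) gives $\|\mu_{k+1}-\mu_k\|=O(h)$. If $8\vartheta<a$ and $T_0$ is large, this displacement and $|n(\mu_k)|$ are both at most $w/8$. The ball of radius $w/4$ about $\mu_{k+1}$ then lies in the core and contains $\mu_k$.

On this ball, the second and third derivatives of $J$ are $O(w^{-C_*})$. Outside it, we use the boundedness of $\nabla W$. With $H_+=\nabla^2J(\mu_{k+1})$, we obtain for every $u\in\mathbb R^2$

$$
\|\nabla J(u)-\nabla J(\mu_{k+1})-H_+(u-\mu_{k+1})\|=O\big(w^{-C_*}\|u-\mu_{k+1}\|^2\big).
$$

Together with (17), this yields

$$
g_k=\nabla J(\mu_{k+1})+O(w^{-C_*}T^{-1}),\qquad\operatorname{Cov}_{\rho_k}(\nabla J,u)=H_+\Sigma_{k+1}+B,
$$

where $\|B\|=O(w^{-C_*}T^{-3/2})$. The second identity in (6) becomes

$$
P_{k+1}=P_k+\beta_kH_++\beta_kBP_{k+1}.
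$$

For small $\vartheta$ and large $T_0$, we have $\beta_k\|B\|\le\frac12$, and hence $\|P_{k+1}\|=O(Tw^{-C_*})$. Divide by $T_{k+1}=T(1+h)$ and move the evaluation point from $\mu_{k+1}$ to $\mu_k$. This gives

$$
\begin{aligned}
\mu_{k+1}-\mu_k&=h\big[-Q_k^{-1}\nabla J(\mu_k)+O(w^{-C_*}T^{-b})\big],\\
Q_{k+1}-Q_k&=h\big[\nabla^2J(\mu_k)-Q_k+O(w^{-C_*}T^{-b})\big].
\end{aligned}
$$

Along this step, the coordinate map $(\mu,Q)\mapsto(s,\xi)$ has first and second derivatives $O(w^{-C_*})$. Choose $\vartheta$ so that $8\vartheta C_*<b/2$ for the final value of $C_*$. Taylor's formula and (15) then give, for small $\eta$ and large $T_0$,

$$
|\xi_{k+1}|\le(1-3ah)|\xi_k|+O(hT^{-b/2}),\qquad h/2\le s_{k+1}-s_k\le2h.
$$

Since $b/2>a$, it follows that $|\xi_{k+1}|\le(1-ah)T^{-a}\le T_{k+1}^{-a}$. Moreover, $2h\le4\log(1+h)$. This completes the induction.

Finally, $T_k\to\infty$ implies $\sum h_k=\infty$, so $s_k\to\infty$. The means remain in the core. Therefore $\|\mu_k\|\to1$ and $W(\mu_k)\to0$. $\blacksquare$

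### A.4 Proof of Theorem 4

Let $z\sim\mathcal N(0,1)$, and let $r=r_{h,s}$ be the density of $\mathcal N(h,s^2)$ relative to that of $z$. For a function $a$, put

$$
\mathcal L_a(h,s)=\mathbb E\,\ell_\epsilon(r_{h,s}(z),a(z)).
$$

Write $\mathcal L$ for the case $a(z)=z$.

If $|a(z)|\le C(1+|z|)$, then $\mathcal L_a$ is continuous and

$$
\mathcal L_a(h,s)\le C\,\mathbb E\big[(1+|z|)\min\{r,2\}\big]\longrightarrow0\quad\text{as }|h|+|\log s|\to\infty. \tag{18}
$$

The limit holds because the total variation distance between the two Gaussians tends to one. Also $\mathcal L(0,1)=0$ and $\partial_h\mathcal L(0,1)=\mathbb Ez^2=1$. So $\mathcal L$ has a positive maximum, attained on a compact set. Since $\mathcal L(h,s)\le\mathbb E[rz]=h$, every maximizer has $h>0$.

We claim that every maximizer has $s<1$. Suppose $s\ge1$. Put $z_1=(h^2+s^2)/h$ and $\psi(z)=z(z_1-z)$. The function $\psi$ has mean zero under $\mathcal N(h,s^2)$. Tilting this Gaussian by $e^{t\psi}$ therefore gives a curve of Gaussians with $\partial_tr=\psi r$ at $t=0$. Level sets of $r$ have measure zero, so the derivative of $\mathcal L$ along this curve is

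$$
\mathbb E\big[z^2(z_1-z)\,r\,\mathbf 1_{\mathcal U}\big],\qquad\mathcal U=\{z>0,\ r<1+\epsilon\}\cup\{z<0,\ r>1-\epsilon\}.
$$

For $z\ge z_1$,

$$
\log r=\frac{z^2}2-\frac{(z-h)^2}{2s^2}-\log s\ge hz-\frac{h^2}2-\log s\ge s^2-\log s\ge1.
$$

Thus $r\ge e>1+\epsilon$ there, and $\mathcal U\subset\{z<z_1\}$. The set $\mathcal U$ also contains a one-sided neighborhood of zero. The derivative is therefore positive, which contradicts maximality.

Consequently, all maximizers of $\mathcal L$ lie in an open set $\mathcal O=\{|h|<h_\epsilon,\ s<q_\epsilon\}$ with $q_\epsilon<1$.

Now let $f=e^{-J/\tau}$. After a reflection, assume $f'(\mu_0)>0$. At a proposal $\mathcal N(\mu,\sigma^2)$, the advantage is a positive multiple of

$$
a(z)=\frac{f(\mu+\sigma z)-\mathbb Ef(\mu+\sigma z)}{\sigma f'(\mu_0)}.
$$

Positive multiples do not change the maximizers. Since $f$ is bounded and $C^1$, we have $|a(z)|\le C(1+|z|)$ and $a(z)\to z$ as $(\mu,\sigma)\to(\mu_0,0)$. Dominated convergence gives $\mathcal L_a\to\mathcal L$ uniformly on compact sets.

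By (18), there is therefore $\varrho>0$ such that maximizers of $\mathcal L_a$ exist and lie in $\mathcal O$ whenever $|\mu-\mu_0|\le\varrho$ and $\sigma\le\varrho$. In that region, each update satisfies $\sigma^+\le q_\epsilon\sigma$ and $|\mu^+-\mu|\le h_\epsilon\sigma$.

Set $C_\epsilon=h_\epsilon/(1-q_\epsilon)$. If $\Sigma_0^{1/2}\le\varrho/(1+C_\epsilon)$, induction keeps all iterates in the region and proves both bounds. $\blacksquare$

### A.5 Proof of Lemma 5

Normalize $\tau=1$ and $J^\star=0$, and change variables so that $\pi_k=\mathcal N(0,I)$. Write $\lambda=\lambda_k$, $f=e^{-J}$, $Z(b)=\mathbb Ef(b+z)$ and $Z=Z(0)$. Then $\mathbb E(1-f)\le\lambda N$ and $Z\ge0.95$. Constants $c,C$ below are universal.

Since $0\le1-f\le1$ and $N\ge\log(1/\lambda)$, Hölder's inequality gives, for any function $X$ of $z$,

$$
\mathbb E[(1-f)|X|]\le e\lambda N\|X\|_{L^N},\qquad\mathbb E|A_kX|\le4\lambda N\|X\|_{L^N}. \tag{19}
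$$

*Trial updates.* For a unit vector $v$, either shift the mean by $tv$ or multiply the standard deviation along $v$ by $e^t$. With $x=v\cdot z$, the respective likelihood ratios are

$$
r_t=e^{tx-t^2/2}\qquad\text{and}\qquad r_t=e^{-t+(1-e^{-2t})x^2/2}.
$$

For $|t|\le c/N$, both have bounded $L^{4N}$ norm. Their $j$th derivatives in $t$ are $r_t$ times polynomials in $x$ of degree at most $2j$. Hence

$$
\|\partial_t^jr_t\|_{L^{2N}}\le CN^j,\qquad j\le3. \tag{20}
$$

Combine (3), (19), (20) and Taylor's formula with $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. For $|t|\le c\epsilon/N$, this gives

$$
G_k\ge t\,\Gamma-C\lambda N^3t^2/\epsilon.
$$

Here $\Gamma=\partial_vZ(0)/Z$ for the first family, and $\Gamma=\partial_v^2Z(0)/Z+\lambda$ for the second.

If some $|\Gamma|\ge\lambda N^{-10}$, take $t=c\epsilon N^{-13}\operatorname{sign}\Gamma$. Then $G_k$ is at least a constant multiple of $\epsilon\lambda N^{-23}$, which proves the lemma for large $N_0$. Otherwise,

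$$
\|\nabla Z(0)\|\le\lambda N^{-10},\qquad-2\lambda I\preceq\nabla^2Z(0)\preceq-\tfrac12\lambda I. \tag{21}
$$

We show that (21) forces $V(\theta_k)\le160d\lambda$, contrary to the hypothesis.

*Locating a minimizer.* Let $u^\star=Rv$ be a minimizer, with $R\ge0$ and $\|v\|=1$. Almost everywhere, $J(u)\le\nabla J(u)\cdot(u-u^\star)$. The integrable log-concave function $f$ is locally Lipschitz and has integrable gradient. Multiplying by $f$ and integrating by parts gives

$$
0\le\mathbb E[(fJ)(b+z)]\le-\Delta Z(b)+\nabla Z(b)\cdot(u^\star-b). \tag{22}
$$

For $|t|\le c/N$, (19), (20) and $d\le N$ give $|\partial_v^3Z(tv)|\le C\lambda N^4$ and $|\Delta Z(tv)|\le C\lambda N^3$. At $t=N^{-5}$, (21) then implies

$$
\partial_vZ(tv)\le\lambda N^{-10}-\tfrac12\lambda N^{-5}+C\lambda N^{-6}\le-\tfrac14\lambda N^{-5}.
$$

Using (22) at $b=tv$, we get $R\le CN^8\le N^9$. Using it at $b=0$, we then get $\mathbb E[fJ]\le3d\lambda$.

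*Bounding the free energy.* The convex set $S=\{J\le60d\lambda\}$ satisfies $\mathbb E[f\mathbf 1_{S^c}]\le0.05$. Its Gaussian measure is therefore at least $Z-0.05\ge0.9$. It contains the closed unit ball, since otherwise it would lie in a half-space of measure less than $0.85$.

Convexity, applied between $z$ and the unit vector in the direction of $\nabla J(z)$, now gives

$$
\|\nabla J(z)\|\le\nabla J(z)\cdot z+60d\lambda.
$$

Multiplying by $f$ and integrating yields $\mathbb E\|\nabla f\|\le-\Delta Z(0)+60d\lambda\le62d\lambda$. By (F3), $\mathbb E|f-Z|\le78d\lambda$. Since $f\ge1-60d\lambda$ on $S$,

$$
0.9\,(1-60d\lambda-Z)\le78d\lambda.
$$

Thus $1-Z\le147d\lambda$, and $V(\theta_k)\le(1-Z)/Z\le160d\lambda$. $\blacksquare$

### A.6 Proof of Theorem 6

Again normalize $\tau=1$ and $J^\star=0$. Put

$$
h^\star=\log\Big((2\pi)^{-d/2}\int e^{-J}\Big),\qquad\Psi_\lambda(\theta)=\frac{V(\theta)}\lambda-\mathcal H(\theta)+h^\star.
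$$

Bounding the Gaussian density by its maximum gives $Z(\theta)\le e^{h^\star-\mathcal H(\theta)}$. Together with (3), this implies, for $\lambda\le\frac12$,

$$
\Psi_\lambda(\theta)\ge\frac{V(\theta)}{2\lambda}\ge0,\qquad\Psi_{\lambda_k}(\theta)\le\Psi_{\lambda_k}(\theta_k)-\frac{G_k(\theta)}{\lambda_k}. \tag{23}
$$

In particular $\sup G_k$ is finite. It is nonnegative because $G_k(\theta_k)=0$.

Write $\Psi_k=\Psi_{\lambda_k}(\theta_k)$, $x_k=V(\theta_k)/\lambda_k$ and $\gamma_k=G_k(\theta_{k+1})/\lambda_k\ge0$. We prove by induction that $\Psi_k\le N/2$ for $k\le K$. Initially, $\Psi_0\le N/5+E_0\le N/2$.

Suppose the bound holds up to some $k<K$. By (23), $x_j\le N$ for $j\le k$, and $V(\theta_{k+1})/\lambda_k\le N$. If the constant $C$ is large, then $N\ge\max\{N_0,d\}$ and $\log(1/\lambda_j)\le\log(20N)+\eta K\le N$.

Whenever $x_j>160d$, Lemma 5 and (5) give $\gamma_j\ge\epsilon N^{-24}=\eta N\ge\eta x_j$. In all cases, therefore, $\eta x_j-\gamma_j\le160d\eta$.

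Since $1/\lambda_{j+1}-1/\lambda_j=\eta/\lambda_j$, (23) also gives

$$
\Psi_{j+1}\le\Psi_j-\gamma_j+\eta V(\theta_{j+1})/\lambda_j.
$$

Sum over $j\le k$, using $V(\theta_{j+1})/\lambda_j\le x_{j+1}$ for $j<k$. For large $C$,

$$
\Psi_{k+1}\le\Psi_0+\sum_{j=1}^k(\eta x_j-\gamma_j)+\eta N\le\frac N5+E_0+160d\big(2\log(1/\delta)+1\big)+1\le\frac N2.
$$

This completes the induction, and

$$
V(\theta_K)\le N\lambda_K=\frac{(1+\eta)^{-K}}{20}\le\frac\delta{20}.
$$

Finally, $\pi_K(J>\delta)\le(1-Z(\theta_K))/(1-e^{-\delta})\le1/10$. If $J(\mu_K)>\delta$, convexity would give $J>\delta$ on a half-space through $\mu_K$, which has probability $1/2$. Hence $J(\mu_K)\le\delta$. $\blacksquare$
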